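# On the Nonergodic Convergence Rate of the Primal-Dual Hybrid Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual hybrid gradient algorithm (PDHG), without extrapolation and with constant step sizes $1/r$ and $1/s$, for a solvable convex-concave saddle-point problem with coupling matrix $A$ and a $\tau$-strongly convex primal function. He, You, and Yuan proved convergence and an ergodic $O(1/k)$ rate when $\|A\|^2<s\tau$, and they asked for a nonergodic rate. We show that the iterates themselves converge, with a dimension-free $O(1/k)$ rate for both the residual and the accuracy measure of those authors, whenever
$$\|A\|^2<s\min\{4r+2\tau,\ 3r+3\tau,\ 2r+6\tau\}.$$
The rate is $o(1/k)$ on each fixed problem, and the order $1/k$ is optimal in the worst case. For $r\le3\tau$ the step size condition is exact: if it fails, PDHG can cycle. For all positive $r$ and $s$, we also give a frequency-domain condition that is necessary and sufficient for a dimension-free $O(1/k)$ bound on the residual.

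**Key words.** primal-dual hybrid gradient algorithm, Arrow–Hurwicz method, saddle-point problem, nonergodic convergence rate, step size, cyclic monotonicity

**AMS subject classifications.** 90C25, 90C47, 65K10

## 1. Introduction.

This paper concerns the saddle-point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y).\tag{1.1}$$
Here $A\in\Re^{m\times n}$, the sets $\mathcal X\subseteq\Re^n$ and $\mathcal Y\subseteq\Re^m$ are closed and convex, and $\theta_1:\Re^n\to\Re$ and $\theta_2:\Re^m\to\Re$ are convex and possibly nonsmooth. We assume that a saddle point exists. For constants $r,s>0$, PDHG reads
$$\left\{\begin{aligned}x^{k+1}&=\arg\min\{\Phi(x,y^k)+\tfrac r2\|x-x^k\|^2\mid x\in\mathcal X\},\\ y^{k+1}&=\arg\max\{\Phi(x^{k+1},y)-\tfrac s2\|y-y^k\|^2\mid y\in\mathcal Y\}.\end{aligned}\right.\tag{1.2}$$
It is a proximal form of the Arrow–Hurwicz method [1], and it was brought to total variation (TV) image restoration in [21].

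The scheme can fail to converge even with small step sizes [8, 9]. When $\theta_1$ is strongly convex with modulus $\tau$, He, You, and Yuan [9] proved convergence for $\|A\|^2<s\tau$, with an $O(1/k)$ rate for the averaged iterates. They left the existence of a nonergodic rate as an open question. Convergence for $\|A\|^2<2s\tau$ follows by viewing (1.2) as a case of the proximal alternating minimization algorithm of [2]. In the limiting case $r=0$, the scheme is the forward-backward method for the dual problem [16], for which nonergodic rates are known [5].

More recently, an ergodic $O(1/k)$ rate was proved for (1.2) on matrix games [13], and a corresponding gap complexity for bounded composite problems was reported in [17]. The iterates need not converge in those settings. For the extrapolated method of [3], nonergodic $o(1/\sqrt k)$ rates are given in [4], and convergence for small positive extrapolation is proved in [18]. Faster nonergodic rates have been obtained by changing the iteration or varying its parameters; see, e.g., [7, 15].

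Our purpose is to answer the question of [9] for the unmodified scheme (1.2), on as large a set of step sizes as possible. Let $\theta_1$ be $\tau$-strongly convex, let $\|A\|\le L$, and put
$$\Lambda(r,\tau):=\min\{4r+2\tau,\ 3r+3\tau,\ 2r+6\tau\}.\tag{1.3}$$
First, we show that PDHG can cycle when $L^2\ge s\min\{4r+2\tau,3r+3\tau\}$. Second, we prove convergence and a nonergodic $O(1/k)$ rate under a frequency-domain condition, which holds whenever $L^2<s\Lambda(r,\tau)$. These results determine the convergence region exactly for $r\le3\tau$. For larger $r$ they determine the critical value of $1/s$ within a factor smaller than $3/2$. Finally, we prove that the order $1/k$ is optimal, and that for every $r$ the frequency-domain condition is necessary for a dimension-free $O(1/k)$ residual bound.

Our tool comes from the stability multipliers of O'Shea, Zames, and Falb (see [19, 20]), which were applied to optimization algorithms in [12]. In general, such multipliers cannot be applied to the difference of two trajectories [11]. The key point here is that a suitable class of them does apply to the successive differences of a single trajectory. This shows that the residual of PDHG never exceeds a fixed multiple of any earlier residual.

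## 2. Preliminaries.

In this section, we fix the problem class and the accuracy measure, and we record the optimality conditions of (1.2).

Write $u=(x,y)$ and $\Omega=\mathcal X\times\mathcal Y$, and let $\Omega^*$ be the set of saddle points. For $\tau,L>0$, let $\mathcal P(\tau,L)$ be the class of all problems (1.1), in all dimensions, such that
$$\theta_1-\tfrac\tau2\|\cdot\|^2\text{ is convex on }\mathcal X,\qquad\|A\|\le L,\qquad\Omega^*\ne\emptyset .$$
We always take $u^0\in\Omega$ and use the notation
$$d_0=\operatorname{dist}(u^0,\Omega^*),\qquad w^k=(a^k,b^k)=u^{k+1}-u^k.$$
We call $\|w^k\|$ the residual. The accuracy of $\tilde u\in\Omega$ is also measured by
$$\operatorname{Gap}(\tilde u):=\sup\{\Phi(\tilde x,y)-\Phi(x,\tilde y)\mid u\in\Omega,\ \|u-\tilde u\|\le1\}.$$
The variational inequality formulation in [9] uses $F(u)=(\xi-A^Ty,\ \eta+Ax)$ with $\xi\in\partial\theta_1(x)$ and $\eta\in\partial\theta_2(y)$. Convexity gives $(\tilde u-u)^TF(u)\le\Phi(\tilde x,y)-\Phi(x,\tilde y)$. Hence $\operatorname{Gap}(\tilde u)\le\epsilon$ implies that $\tilde u$ is an $\epsilon$-approximate solution in the sense of [9, (4.18)].

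Let $f=\theta_1-\frac\tau2\|\cdot\|^2+\iota_{\mathcal X}$ and $g=\theta_2+\iota_{\mathcal Y}$, where $\iota$ denotes an indicator function. Both functions are convex, and (1.2) is equivalent to the following inclusions for $k\ge1$:
$$\begin{aligned}p^k&:=A^Ty^{k-1}-\tau x^k-r(x^k-x^{k-1})\in\partial f(x^k),\\ q^k&:=-Ax^k-s(y^k-y^{k-1})\in\partial g(y^k).\end{aligned}\tag{2.1}$$
Consequently, for all $u\in\Omega$ and $k\ge0$,
$$\Phi(x,y^k)-\Phi(x^{k+1},y^k)\ge r\langle a^k,x^{k+1}-x\rangle+\tfrac\tau2\|x^{k+1}-x\|^2,\tag{2.2}$$
$$\Phi(x^{k+1},y^{k+1})-\Phi(x^{k+1},y)\ge s\langle b^k,y^{k+1}-y\rangle.\tag{2.3}$$
Adding these inequalities, as in [9, Lemmas 4.1 and 4.2], gives
$$\Phi(x^{k+1},y)-\Phi(x,y^{k+1})+\tfrac\tau2\|x^{k+1}-x\|^2\le\langle u-u^{k+1},Qw^k\rangle,\qquad Q=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix}.\tag{2.4}$$

## 3. The nonconvergence of PDHG: Two periodic examples.

In this section, we find two restrictions on the step sizes that strong convexity cannot remove. In both examples $\theta_1=\frac\tau2\|\cdot\|^2$, $\theta_2=0$, and $A=\sigma I$ with $\sigma>0$, and the origin is the only saddle point.

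*Period two.* Let $\mathcal X=\mathcal Y=\Re$ and $\sigma^2=s(4r+2\tau)$. The sequence
$$x^k=(-1)^k,\qquad y^k=-\frac{\sigma}{2s}(-1)^k$$
gives $p^k=q^k=0$ in (2.1). It is therefore generated by PDHG.

*Period three.* This example follows the idea of the roots-of-unity cycles used for the heavy-ball method in [6]. Identify $\Re^2$ with $\mathbb C$, and let $z=e^{2\pi\mathrm i/3}$ and $\zeta=1-\bar z$, so that $\zeta^2=-3\bar z$. Take $\mathcal X=\operatorname{conv}\{1,z,z^2\}$, $\mathcal Y=\mathbb C$, $\sigma^2=3s(r+\tau)$, and
$$x^k=z^k,\qquad y^k=-\frac{\sigma z^k}{s\zeta}.$$
Then $q^k=0$ and $\sigma y^{k-1}=(r+\tau)\zeta z^k$, whence $p^k=-\tau z^{k-1}$. The linear function $\langle z^{k-1},\cdot\rangle$ attains its minimum over $\mathcal X$, equal to $-1/2$, at $z^k$. Thus $p^k$ is normal to $\mathcal X$ at $x^k$, and (2.1) holds.

We have proved the following statement.

**Proposition 3.1.** *If $L^2\ge s\min\{4r+2\tau,3r+3\tau\}$, then PDHG has a nonconstant periodic orbit on some problem in $\mathcal P(\tau,L)$ with $m=n\le2$.*

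## 4. The convergence of PDHG.

In this section, we state the step size condition and verify it on an explicit region. We then prove convergence and the nonergodic rate.

### 4.1. Additional assumptions.

A *kernel* is a finitely supported nonnegative sequence $(\kappa_j)_{j\in\mathbb Z}$ such that
$$\kappa''_j:=\kappa_{j-1}-2\kappa_j+\kappa_{j+1}\ge0\qquad\text{for all }j\ne0.\tag{4.1}$$
We identify it with its symbol $K(z)=\sum_j\kappa_jz^j$. From now on,
$$z=e^{\mathrm i\omega},\qquad\zeta=1-\bar z,\qquad c=\cos\omega.$$
For two kernels with $K_1(1)=K_2(1)$, define
$$U=\operatorname{Re}\big(\overline{K_1}(\tau+r\zeta)\big),\qquad V=\frac{s\operatorname{Re}(\overline{K_2}\zeta)}{|\zeta|^2},\qquad W=\frac{K_2-\bar z\overline{K_1}}{\zeta}.$$
The singularities at $z=1$ are removable, and these functions are trigonometric polynomials. Set
$$h(\omega,\alpha,\beta)=U|\alpha|^2+V|\beta|^2+L\operatorname{Re}(W\bar\alpha\beta),\qquad\alpha,\beta\in\mathbb C.\tag{4.2}$$
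Our assumption involves only the four numbers $r,s,\tau,L$.

**Condition (A).** There are kernels with $K_1(1)=K_2(1)$ such that $h(\omega,\alpha,\beta)>0$ for all $\omega$ and all $(\alpha,\beta)\ne0$.

The form $h$ simplifies when $K_1=K_2=K$. Define real even functions $R$ and $S$ by
$$e^{\mathrm i\omega/2}K=R\cos(\omega/2)+\mathrm iS\sin(\omega/2).$$
Since $\zeta=2\mathrm i\sin(\omega/2)e^{-\mathrm i\omega/2}$, we obtain $W=S$, $2V=sS$, and $2U=\tau(1+c)R+(2r+\tau)(1-c)S$. With $\ell=L^2/s$, this gives
$$2h=\Psi_\ell|\alpha|^2+sS\Big|\beta+\frac Ls\alpha\Big|^2,\qquad\Psi_\ell:=\tau(1+c)R+\big[(2r+\tau)(1-c)-\ell\big]S.\tag{4.3}$$

We also use *extended kernels*. These are nonnegative sequences satisfying (4.1) and $\sum_j(1+|j|)\kappa_j<\infty$. The truncations $(\kappa_j-\varepsilon)_+$ of an extended kernel are kernels. The coefficient of $\kappa_j$ in $R$ and in $S$ is bounded in absolute value by $|2j+1|$. Hence the functions $R$ and $S$ of the truncations converge uniformly as $\varepsilon\downarrow0$.

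**Proposition 4.1.** *If $L^2<s\Lambda(r,\tau)$, then Condition (A) holds.*

*Proof.* It suffices to find an extended kernel with
$$S\ge0\quad\text{and}\quad\Psi_\ell>0\qquad\text{on }[0,\pi].\tag{4.4}$$
Indeed, adding a small positive number to $\kappa_0$ adds that number to both $R$ and $S$, so both inequalities become strict. We then truncate and apply (4.3). Write $\Lambda=\Lambda(r,\tau)$.

*Case 1: $r\le27\tau$.* Put $v=1+2c=\bar z+1+z$ and $t=\min\{(r/\tau-1)_+,2\}$. Take
$$K=\Big(1-\frac t2\Big)(2+\bar z)+\frac t2(3+2\bar z+\bar z^2)+\frac{t^2}{16}v^2.$$
This is a nonnegative combination of three kernels, whose pairs $(R,S)$ are $(3,1)$, $(4+2c,-2c)$, and $(v^2,v^2)$. Therefore
$$R=3+\frac{tv}2+\frac{t^2v^2}{16}>0,\qquad S=\Big(1-\frac{tv}4\Big)^2\ge0.$$
Substitution in (4.3) yields
$$\Psi_\Lambda=\begin{cases}2(\tau-r)(1+c),&r\le\tau,\\[2pt] \frac{\tau}{16}tv^2\big(16+7t-t(1+t)v\big),&\tau\le r\le3\tau,\\[2pt] \frac{3\tau}4v^2(5-v)-2(r-3\tau)\,c\,(c-\frac12)^2,&3\tau\le r\le27\tau.\end{cases}$$
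The first expression is nonnegative. So is the second, because $v\le3$ and $16+4t-3t^2>0$ on $[0,2]$. The third is nonnegative for $c\le0$. For $c\in[0,1]$, the bound $v^2\ge8c$ shows that it is at least $12\tau c-(r-3\tau)c/2\ge0$.

Thus $\Psi_\ell=\Psi_\Lambda+(\Lambda-\ell)S$ is positive wherever $S>0$. Where $S=0$, we have $v\ge2$ and $\Psi_\ell=\tau(1+c)R>0$. This proves (4.4).

*Case 2: $r>27\tau$.* Write $1-\sqrt{1-\xi}=\sum_{k\ge1}\gamma_k\xi^k$ for $|\xi|\le1$, so that $\gamma_k>0$ and $\sum_k\gamma_k=1$. Set $\mu_{2k-1}=\gamma_k$ for odd $k$, $\mu_{-2k}=\gamma_k$ for even $k$, and $\mu_j=0$ at all other indices. Define
$$H(\omega)=e^{\mathrm i\omega/2}\sum_j\mu_j(1-z^j),\qquad\omega\in\Re.$$
Comparing the series term by term gives
$$\operatorname{Re}H=\operatorname{Re}\big(e^{\mathrm i\omega/2}\sqrt{1-\bar z^2}\big),\qquad\operatorname{Im}H=\operatorname{Im}\big(e^{\mathrm i\omega/2}\sqrt{1+\bar z^2}\big),$$
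with principal square roots. Hence
$$H(\omega)=\sqrt{\sin\omega}+\mathrm i\sqrt{2(-c)_+}\qquad(0\le\omega\le\pi).$$
The function $\operatorname{Im}H$ is odd and is symmetric about $\pi$. It therefore vanishes on $[-\pi/2,\pi/2]$ and is nonnegative on $[-\pi/2,3\pi/2]$.

We claim that
$$\Theta[H]:=\tau\sin\omega\operatorname{Re}H+\big[(2r+\tau)(1-c)-\ell\big]\operatorname{Im}H>0\quad\text{on }[\pi/4,\pi].\tag{4.5}$$
This is clear on $[\pi/4,\pi/2]$. On $(\pi/2,\pi]$, the bounds $\ell<2r+6\tau$ and $r>27\tau$ give
$$\frac{\Theta[H]}{\tau\sqrt{2|c|}}>\frac{(1-c^2)^{3/4}}{\sqrt{2|c|}}+55|c|-5.$$
The right-hand side is positive if $|c|\ge0.1$. If $|c|<0.1$, the arithmetic-geometric mean inequality bounds it below by $3(55\cdot0.99^2/8)^{1/3}-5>0$. This proves (4.5).

We next smooth $H$. For $0<\delta<\pi/16$, let $\chi_\delta$ be the fourfold convolution of the uniform probability density on $[-\delta,\delta]$. Convolution with $\chi_\delta$ multiplies $e^{\mathrm i(j+1/2)\omega}$ by
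$$\varphi_j=\Big(\frac{\sin((j+1/2)\delta)}{(j+1/2)\delta}\Big)^4\in[0,\varphi_0].$$
Let $\eta=\varphi_0-\sum_j\mu_j\varphi_j\ge0$. Put $m_j=\mu_j\varphi_j+\eta/2$ for $j\in\{1,-2\}$, and $m_j=\mu_j\varphi_j$ otherwise. Then $m_j\ge0$, $m_1>0$, $\sum_jj^4m_j<\infty$, and
$$H_\delta:=e^{\mathrm i\omega/2}\sum_jm_j(1-z^j)=\chi_\delta*H-\eta\cos(3\omega/2).$$
As $\delta\downarrow0$, we have $\eta\to0$ and $H_\delta\to H$ uniformly. Fix $\delta$ so that (4.5) holds for $H_\delta$. The function $\operatorname{Im}H_\delta$ is nonnegative on $[0,\pi]$ and vanishes on $[-\pi/4,\pi/4]$. Differentiating it at zero gives $\sum_jjm_j=0$.

It follows that the two formulas
$$\kappa_j=\sum_{l>j}(l-j)m_l\quad(j\ge0),\qquad\kappa_j=\sum_{l<j}(j-l)m_l\quad(j\le0)$$
agree at $j=0$. They define an extended kernel with $\kappa_j''=m_j$ for $j\ne0$, so that $|\zeta|^2K=\sum_jm_j(1-z^j)$. Consequently,
$$4\sin^3(\omega/2)\,S=\operatorname{Im}H_\delta,\qquad4\sin^3(\omega/2)\,\Psi_\ell=\Theta[H_\delta].$$
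This proves (4.4) on $[\pi/4,\pi]$. On $[0,\pi/4]$ we have $S=0$ and $\Psi_\ell=2\tau\operatorname{Re}K\ge\tau m_1>0$, using continuity at zero. ∎

As an illustration, consider TV denoising with fidelity parameter $\mu$, for which $\tau=\mu$ and $L^2=8$; see [9, section 4.1]. The condition in [9] is $s>8/\mu$, and ours is $s>8/\Lambda(r,\mu)$. The bound on the dual step size is six times larger at $r=\mu$, and it grows without limit as $r$ increases.

In the rest of section 4, the problem belongs to $\mathcal P(\tau,L)$ and Condition (A) holds with fixed kernels $\kappa^1$ and $\kappa^2$. The letter $C$ denotes positive constants that depend only on $r,s,\tau,L$.

### 4.2. The stability of the residual.

Our aim here is to bound all later residuals by the current one. We need two lemmas. The first is a form, for successive differences, of the cyclic monotonicity inequality behind [19, 20].

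**Lemma 4.2.** *Let $\kappa$ be a kernel, let $f$ be any proper convex function, and let $p^k\in\partial f(x^k)$ for $1\le k\le N+1$. Then*
$$\sum_{k,l=1}^N\kappa_{l-k}\langle p^{k+1}-p^k,x^{l+1}-x^l\rangle\ge0.$$

*Proof.* Extend $(x^k,p^k)$ by $(x^1,p^1)$ for $k<1$ and by $(x^{N+1},p^{N+1})$ for $k>N+1$. The sum is unchanged when taken over all $k,l\in\mathbb Z$. Note that $\sum_j\kappa''_j=\sum_jj\kappa''_j=0$. Summation by parts in both indices turns the sum into
$$\sum_{j\ne0}\kappa''_j\sum_k\langle p^k,x^k-x^{k+j}\rangle,$$
which has finitely many nonzero terms. By (4.1) and the subgradient inequality, this is at least
$$\sum_{j\ne0}\kappa_j''\sum_k\big(f(x^k)-f(x^{k+j})\big)=\big(f(x^1)-f(x^{N+1})\big)\sum_jj\kappa_j''=0.\qquad∎$$

Choose $J\ge1$ so that $\kappa^1$ and $\kappa^2$ are supported in $[-J,J]$. For $k,N\ge1$, put
$$e_k=\|a^k\|^2+\|b^k-b^{k-1}\|^2,\qquad E_N=\sum_{k=1}^Ne_k,\qquad E_N'=\sum_{k=\max\{1,N-J+1\}}^Ne_k.$$

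**Lemma 4.3.** *For every $N\ge1$,*
$$E_N+\|b^N\|^2\le C\big(\|w^0\|^2+E'_N\big).\tag{4.6}$$

*Proof.* Let $M>2J$ be an integer. Set $(\tilde a^k,\tilde b^k)=0$ for $k<0$, $(\tilde a^k,\tilde b^k)=w^k$ for $0\le k\le N$, and
$$\tilde a^k=0,\qquad\tilde b^k=\Big(1-\frac{k-N}M\Big)_+b^N\qquad(k>N).$$
For $k,l\in\mathbb Z$, define
$$\tilde p^k=A^T\tilde b^{k-1}-\tau\tilde a^k-r(\tilde a^k-\tilde a^{k-1}),\qquad\tilde q^k=-A\tilde a^k-s(\tilde b^k-\tilde b^{k-1}),$$
$$t_{kl}=\kappa^1_{l-k}\langle\tilde p^k,\tilde a^l\rangle+\kappa^2_{l-k}\langle\tilde q^k,\tilde b^l\rangle.$$
Let $\hat a=\sum_k\tilde a^kz^{-k}$ and $\hat b=\sum_k\tilde b^kz^{-k}$. Parseval's identity gives
$$\sum_{k,l}t_{kl}=-\frac1{2\pi}\int_{-\pi}^\pi\Big(U\|\hat a\|^2+V\|\zeta\hat b\|^2+\operatorname{Re}\big(W\hat a^*A^T\zeta\hat b\big)\Big)d\omega.$$
By Condition (A), compactness, and $\|A\|\le L$, the integrand is at least $\varepsilon(\|\hat a\|^2+\|\zeta\hat b\|^2)$, where $\varepsilon>0$ depends only on $r,s,\tau,L$. Thus
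$$\sum_{k,l}t_{kl}\le-\varepsilon E_N.\tag{4.7}$$
Only pairs with $k,l\ge0$ and $|k-l|\le J$ contribute. We divide them into four groups.

(i) *Pairs with $1\le k,l\le N$.* Here $\tilde p^k=p^{k+1}-p^k$ and $\tilde q^k=q^{k+1}-q^k$. By (2.1) and Lemma 4.2, their total is nonnegative.

(ii) *Pairs with $\min\{k,l\}=0$.* There are at most $2J+1$ of them. For $j\le J$, we have $\|\tilde a^j\|+\|\tilde b^j\|\le C(\|w^0\|+\sqrt{E_N})$. Their total is therefore at least $-C\|w^0\|(\|w^0\|+\sqrt{E_N})$.

(iii) *Pairs with $1\le k\le N<l$.* There are at most $J^2$ of them. They satisfy $\tilde a^l=0$, $\|\tilde q^k\|\le C\sqrt{E_N'}$, and $\|\tilde b^l\|\le\|b^N\|$. Their total is at least $-C\sqrt{E_N'}\|b^N\|$.

(iv) *Pairs with $k>N$ and $l\ge1$.* The first product in $t_{kl}$ vanishes unless $N-J<l\le N$. These products contribute at least $-C\sqrt{E_N'}(\sqrt{E_N'}+\|b^N\|)$. For the second product, $\tilde q^k=sb^N/M$ if $N<k\le N+M$, and $\tilde q^k=0$ afterwards. Moreover,
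$$\sum_l\kappa^2_{l-k}\tilde b^l=\Big[K_2(1)\Big(1-\frac{k-N}M\Big)+O(1/M)\Big]b^N\qquad(N+J<k\le N+M-J).$$
The remaining $2J$ values of $k$ contribute $O(1/M)$ for fixed $N$. Hence the total of the second products tends to $\frac s2K_2(1)\|b^N\|^2$ as $M\to\infty$.

Inserting these estimates in (4.7) and letting $M\to\infty$, we obtain
$$\varepsilon E_N+\tfrac s2K_2(1)\|b^N\|^2\le C\|w^0\|\big(\|w^0\|+\sqrt{E_N}\big)+C\sqrt{E'_N}\big(\sqrt{E'_N}+\|b^N\|\big).$$
Condition (A) at $\omega=0$ gives $K_2(1)=K_1(1)=U(0)/\tau>0$. Young's inequality now yields (4.6). ∎

**Theorem 4.4.** *Suppose that Condition (A) holds. For every problem in $\mathcal P(\tau,L)$ and every $j\ge0$,*
$$\sup_{k\ge j}\|w^k\|^2+\sum_{k\ge j}\|a^k\|^2\le C\|w^j\|^2.\tag{4.8}$$

*Proof.* By restarting the iteration at $u^j$, we may take $j=0$.

Suppose first that $\mathcal X$ and $\mathcal Y$ are bounded. Then $\sup_NE_N'<\infty$, so (4.6) gives $\sum_ke_k<\infty$. Hence $E_N'\to0$, and a second use of (4.6) gives $\sum_ke_k\le C\|w^0\|^2$. A third use gives $\|b^N\|^2\le C\|w^0\|^2$ for all $N$. This proves (4.8), with a constant independent of the two sets.

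In general, fix $N$ and intersect $\mathcal X$ and $\mathcal Y$ with closed balls containing $x^0,\dots,x^{N+1}$ and $y^0,\dots,y^{N+1}$, respectively. These iterates do not change, and the new problem belongs to $\mathcal P(\tau,L)$. Thus (4.8) holds with $k$ restricted to $k\le N$. Let $N\to\infty$. ∎

### 4.3. Convergence.

Theorem 4.4 gives square summability of the primal increments. For the dual increments we use the values of $\Phi$.

**Lemma 4.5.** *For every $j\ge0$ and $u^*\in\Omega^*$,*
$$\sum_{k\ge j}\|w^k\|^2\le C\|w^j\|\big(\|w^j\|+\|y^{j+1}-y^*\|\big).\tag{4.9}$$

*Proof.* Put $\phi_k=\Phi(x^{k+1},y^k)$ and $\phi^*=\Phi(x^*,y^*)$. Taking $x=x^{k+2}$ in (2.2) and $y=y^k$ in (2.3), we get
$$\begin{aligned}\phi_{k+1}-\phi_k&\ge s\|b^k\|^2-\langle b^k,Aa^{k+1}\rangle-r\langle a^k,a^{k+1}\rangle\\&\ge\tfrac s2\|b^k\|^2-C\big(\|a^k\|^2+\|a^{k+1}\|^2\big).\end{aligned}\tag{4.10}$$
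Since $\Phi(x^*,y^N)\le\phi^*$, inequality (2.2) with $x=x^*$ gives
$$\phi_N-\phi^*\le\frac{r^2}{2\tau}\|a^N\|^2.$$
Since $\phi^*\le\Phi(x^{j+2},y^*)$, inequality (2.3) with $y=y^*$ gives
$$\begin{aligned}\phi^*-\phi_{j+1}&\le\Phi(x^{j+1},y^*)-\Phi(x^{j+1},y^{j+1})+\langle y^{j+1}-y^*,Aa^{j+1}\rangle\\&\le\langle y^{j+1}-y^*,Aa^{j+1}-sb^j\rangle.\end{aligned}$$
Sum (4.10) over $j+1\le k<N$, insert these two bounds, and apply (4.8). Letting $N\to\infty$ proves (4.9). ∎

**Theorem 4.6.** *Suppose that Condition (A) holds. For every problem in $\mathcal P(\tau,L)$, the sequence generated by (1.2) converges to a point $u^\infty\in\Omega^*$, and $\sup_k\|u^k-u^\infty\|\le Cd_0$.*

*Proof.* Let $u^*\in\Omega^*$. Proximal mappings are nonexpansive and $u^*$ is a fixed point of (1.2), so $\|u^1-u^*\|\le C\|u^0-u^*\|$. Lemma 4.5 with $j=0$ and a nearest saddle point therefore gives
$$\sum_{k\ge0}\|w^k\|^2\le Cd_0^2.\tag{4.11}$$
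Let $D=\operatorname{diag}(rI,sI)$. As in [9], take $u=u^*$ in (2.4) and use
$$\langle x^*-x^{k+1},A^Tb^k\rangle\le\tfrac\tau2\|x^{k+1}-x^*\|^2+\tfrac{L^2}{2\tau}\|b^k\|^2.$$
This yields
$$\|u^{k+1}-u^*\|_D^2\le\|u^k-u^*\|_D^2+\frac{L^2}\tau\|b^k\|^2\qquad\forall\,u^*\in\Omega^*.\tag{4.12}$$
By (4.11), all iterates lie within distance $Cd_0$ of the saddle point nearest to $u^0$. Let $u^\infty$ be a cluster point. Since $w^k\to0$ and $\Phi$ is continuous, (2.4) gives $\Phi(x^\infty,y)\le\Phi(x,y^\infty)$ for all $u\in\Omega$. Thus $u^\infty\in\Omega^*$. Finally, (4.12) with $u^*=u^\infty$ has summable error terms, so the whole sequence converges to $u^\infty$. ∎

Propositions 3.1 and 4.1 and Theorem 4.6 have the following consequence.

**Corollary 4.7.** *Let $r\le3\tau$. PDHG converges for every problem in $\mathcal P(\tau,L)$ and every $u^0\in\Omega$ if and only if $L^2<s\min\{4r+2\tau,3r+3\tau\}$.*

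### 4.4. Convergence rate.

We now prove the main result by combining (4.8) with (4.9).

**Theorem 4.8.** *Suppose that $L^2<s\Lambda(r,\tau)$ or, more generally, that Condition (A) holds. There is a constant $C=C(r,s,\tau,L)$ such that, for every problem in $\mathcal P(\tau,L)$, every $u^0\in\Omega$, and every $k\ge1$,*
$$\|u^k-u^{k-1}\|\le\frac{Cd_0}k,\qquad\operatorname{Gap}(u^k)\le\frac{Cd_0}k,\qquad\|x^k-x^\infty\|^2\le\frac{Cd_0^2}k.\tag{4.13}$$
*If $\mathcal Y$ is bounded, then also*
$$\max_{y\in\mathcal Y}\Phi(x^k,y)-\min_{x\in\mathcal X}\Phi(x,y^k)\le\frac{Cd_0\operatorname{diam}\mathcal Y}k+\frac{Cd_0^2}{k^2}.\tag{4.14}$$
*For each fixed problem and initial point, the left-hand sides of (4.13) are $o(1/k)$, and so is that of (4.14) when $\mathcal Y$ is bounded.*

*Proof.* Put $\xi_k=(k+1)\|w^k\|$ and $\rho_j=\sup_{k\ge j}\|u^k-u^\infty\|$. By Theorem 4.6, $\rho_0\le Cd_0$ and $\rho_j\downarrow0$.

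Let $j=\lfloor k/2\rfloor$. Theorem 4.4 gives $\|w^k\|^2\le C\|w^l\|^2$ for $j\le l\le k$. Summing over $l$ and using (4.9) with $u^*=u^\infty$, we find
$$(k-j+1)\|w^k\|^2\le C\rho_j\|w^j\|.$$
Both $k-j+1$ and $j+1$ are at least $(k+1)/2$. Hence
$$\xi_k^2\le C\rho_{\lfloor k/2\rfloor}\,\xi_{\lfloor k/2\rfloor}.\tag{4.15}$$
The number $Z_N=\max_{k\le N}\xi_k$ therefore satisfies $Z_N^2\le C\rho_0Z_N$, so $\xi_k\le Cd_0$ for all $k$. Inserting this bound in (4.15) shows that $\xi_k\to0$. This proves the assertions on the residual.

Now let $\epsilon_k=\|Qw^{k-1}\|$, so that $\epsilon_k\le Cd_0/k$ and $\epsilon_k=o(1/k)$. By (2.4),
$$\Phi(x^k,y)-\Phi(x,y^k)+\tfrac\tau2\|x^k-x\|^2\le\epsilon_k\|u-u^k\|\qquad\forall\,u\in\Omega.$$
It follows that $\operatorname{Gap}(u^k)\le\epsilon_k$. Taking $u=u^\infty$ gives $\tau\|x^k-x^\infty\|^2\le2\epsilon_k\rho_k$. If $\mathcal Y$ is bounded, use $\|u-u^k\|\le\|x-x^k\|+\operatorname{diam}\mathcal Y$ and maximize over $u$. This bounds the left-hand side of (4.14) by $\epsilon_k\operatorname{diam}\mathcal Y+\epsilon_k^2/(2\tau)$. ∎

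In TV denoising the dual set is bounded. Thus, for $s>8/\Lambda(r,\mu)$, the objective error of the current image $x^k$ is $o(1/k)$ without averaging.

## 5. The sharpness of the results.

In this section, we show that the order in (4.13) cannot be improved and that Condition (A) cannot be weakened in the residual bound.

### 5.1. The order of the rate.

**Proposition 5.1.** *Fix $r,s,\tau,L>0$. For every sufficiently large $k$, there are a problem in $\mathcal P(\tau,L)$ with $m=n=1$ and an initial point with $d_0\le2$ such that*
$$\|u^k-u^{k-1}\|\ge\frac1{4k},\qquad\operatorname{Gap}(u^k)\ge\frac s{4k},\qquad|x^k-x^*|^2\ge\frac s{8\tau k}.$$

*Proof.* Let $\lambda=1-1/(2k)$, $\vartheta=(r+\tau)\lambda-r$, and $\sigma^2=s(1-\lambda)\vartheta/\lambda$. For large $k$, we have $0<\vartheta\le\tau$ and $0<\sigma\le\min\{L,\vartheta\}$. Take $\Phi=\frac\tau2x^2-\sigma xy$ on $\Re^2$, whose only saddle point is zero, and take $u^0=(\sigma/\vartheta,1)$. Substitution in (1.2) gives $u^j=\lambda^ju^0$ for all $j$. The assertions follow from $\lambda^k\ge1/2$, from $(x^0)^2\ge s/(2\tau k)$, and from
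$$\Phi(x^k,y^k-1)-\Phi(x^k,y^k)=\sigma x^k=s(1-\lambda)\lambda^{k-1}.\qquad∎$$

### 5.2. The necessity of Condition (A).

Using duality to turn the absence of a multiplier into a high-dimensional counterexample is the idea of [10]. We adapt it to convergence rates. The last step uses the classical construction of a convex function as a maximum of affine functions [14].

**Theorem 5.2.** *Fix $r,s,\tau,L>0$. Let $\mathcal R_N$ be the supremum of $\|u^N-u^{N-1}\|/d_0$ over all problems in $\mathcal P(\tau,L)$ and all $u^0\in\Omega\setminus\Omega^*$. If Condition (A) holds, then $\mathcal R_N$ is of exact order $1/N$. Otherwise, $N\mathcal R_N\to\infty$.*

*Proof.* The first assertion follows from Theorem 4.8 and Proposition 5.1. Suppose that Condition (A) fails.

*Step 1: A separating measure.* Consider the compact set
$$\mathcal Z=\{(\omega,\alpha,\beta)\mid|\omega|\le\pi,\ |\alpha|^2+|\beta|^2=1\}.$$
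The functions (4.2) form a convex cone in $C(\mathcal Z)$ that contains no strictly positive function. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $\mathcal Z$ such that
$$\int h\,d\nu\le0\quad\text{for all pairs of kernels with }K_1(1)=K_2(1).\tag{5.1}$$
By truncation, (5.1) also holds when $K_1=K_2$ is an extended kernel.

We claim that
$$\int|\zeta|^{-2}d\nu<\infty.\tag{5.2}$$
For $0<\lambda<1$, let $G_\lambda=|1-\lambda z|^{-2}=\sum_j\lambda^{|j|}z^j/(1-\lambda^2)$. The second differences of its coefficients are nonnegative except at zero, where the value is $-2/(1+\lambda)\ge-2$. Hence, for $0<\varepsilon<1$,
$$K=\big(1+(1-\varepsilon)\bar z\big)G_\lambda+2$$
is an extended kernel. Its form is $G_\lambda h_1+2h_2$, where $h_1$ and $h_2$ are given by (4.3) with $(R,S)=(2-\varepsilon,\varepsilon)$ and $(R,S)=(1,1)$, respectively.

Choose $\varepsilon$ with $2\tau(2-\varepsilon)>\varepsilon L^2/s$. Then $h_1$ has a positive lower bound on the part of $\mathcal Z$ where $|\omega|\le\omega_0$, for some $\omega_0>0$. On the rest of $\mathcal Z$, the function $G_\lambda$ is bounded uniformly in $\lambda$. Thus (5.1) gives $\sup_\lambda\int G_\lambda\,d\nu<\infty$, and Fatou's lemma proves (5.2). In particular, $\nu$ has no mass at $\omega=0$.

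*Step 2: A trajectory.* Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space, and let $A=LI$. For $k\in\mathbb Z$, define
$$x^k=\frac{z^k\alpha}{z-1},\qquad y^k=\frac{z^k-1}{z-1}\cdot\frac\beta\zeta,$$
and define $p^k,q^k$ by the formulas in (2.1). These functions belong to $L^2(\nu)$ by (5.2). The norm $\|x^k\|$ is constant, and $\|y^k\|=o(k)$ as $k\to\infty$ by dominated convergence. The increments are $a^k=z^k\alpha$ and $b^k=z^k\beta/\zeta$, so $\|w^k\|\ge1/2$.

The numbers
$$c_1(j)=\langle p^{k+1}-p^k,a^{k+j}\rangle,\qquad c_2(j)=\langle q^{k+1}-q^k,b^{k+j}\rangle$$
do not depend on $k$. Direct substitution and (5.1) give
$$\sum_j\kappa^1_jc_1(j)+\sum_j\kappa^2_jc_2(j)=-\int h\,d\nu\ge0.$$
To separate the two sums, let $B_M$ be the kernel with coefficients $(1-|j|/M)_+/M$. It satisfies $B_M(1)=1$, $0\le B_M\le1$, and $B_M(z)\to0$ for $z\ne1$. Apply the last inequality to the pairs $(K,K(1)B_M)$ and $(K(1)B_M,K)$. By (5.2) and dominated convergence,
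$$\sum_j\kappa_jc_1(j)\ge0\quad\text{and}\quad\sum_j\kappa_jc_2(j)\ge0\qquad\text{for every kernel }\kappa.\tag{5.3}$$

*Step 3: Function values.* For integers $l,l'\ge1$, take $\kappa_j=(1-j/l)_+$ for $j\ge0$ and $\kappa_j=(1+j/l')_+$ for $j\le0$. By (5.3), there is a number $\lambda_1$ such that, for all $l,l'\ge1$,
$$-\sum_{j=1}^{l-1}\Big(1-\frac jl\Big)c_1(j)\le\lambda_1\le\sum_{j=0}^{l'-1}\Big(1-\frac j{l'}\Big)c_1(-j).$$
Define $f_0=0$ and $f_{k+1}-f_k=\langle p^k,a^k\rangle+\lambda_1$ for $k\in\mathbb Z$. For $l\ge1$, telescoping gives
$$\begin{aligned}f_{k+l}-f_k-\langle p^k,x^{k+l}-x^k\rangle&=l\lambda_1+\sum_{j=1}^{l-1}(l-j)c_1(j)\ge0,\\ f_{k-l}-f_k-\langle p^k,x^{k-l}-x^k\rangle&=-l\lambda_1+\sum_{j=0}^{l-1}(l-j)c_1(-j)\ge0.\end{aligned}$$
In the same way we obtain numbers $g_k$ with $g_l\ge g_k+\langle q^k,y^l-y^k\rangle$ for all $k$ and $l$.

*Step 4: Finite-dimensional problems.* Fix $N$, and work in the real span of $x^k,y^k$ for $-1\le k\le N$. Let $\mathcal X=\operatorname{conv}\{x^0,\dots,x^N\}$, $\mathcal Y=\operatorname{conv}\{y^0,\dots,y^N\}$, and
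$$\theta_1(x)=\tfrac\tau2\|x\|^2+\max_{0\le k\le N}\{f_k+\langle p^k,x-x^k\rangle\},\qquad\theta_2(y)=\max_{0\le k\le N}\{g_k+\langle q^k,y-y^k\rangle\}.$$
A saddle point exists by compactness, so this problem belongs to $\mathcal P(\tau,L)$. By Step 3, the inclusions (2.1) hold for $1\le k\le N$. Thus PDHG started at $u^0$ generates $u^1,\dots,u^N$. By Step 2, $d_0\le\operatorname{diam}\Omega=o(N)$, whereas $\|u^N-u^{N-1}\|\ge1/2$. Hence $N\mathcal R_N\to\infty$. ∎

## 6. Conclusions.

For a strongly convex primal function, PDHG with constant step sizes has a nonergodic $O(1/k)$ rate whenever $\|A\|^2<s\Lambda(r,\tau)$, and this order is optimal. This answers the question of [9] on a region that strictly contains the one considered there. For $r\le3\tau$, the rate holds for all step sizes for which convergence can be guaranteed. For $r>3\tau$, Condition (A) still characterizes the dimension-free $O(1/k)$ residual bound, but we have not found its boundary in closed form. We also do not know whether convergence without that bound can be guaranteed beyond this boundary, and we have not tried to optimize the constant $C$.
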